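# Root-n Inference under Long Follow-up for Cox Regression with Proportionally Many Fixed Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing theory for Cox regression with $p$ proportional to $n$ treats the covariates as random, usually Gaussian. We study deterministic designs in which $p/n$ is bounded by any constant below one, with no sparsity and an unspecified baseline hazard. We assume that the linear predictors are bounded and that the lowest-risk subjects are not a negligible minority. The censoring times are identically distributed, their hazard is at most a multiple of the baseline hazard, and their tail is heavier than the survival tail by a power. There are two main results. (i) A rank-based estimator, which uses the constants in these assumptions, recovers any identifiable contrast at the rate of least squares in a linear model with the same design. If no single subject dominates the design, it is asymptotically normal and gives conservative confidence intervals of the same order. (ii) The critical exponent in the tail condition is sharp. If the censoring tail is lighter by a power, some designs admit no root-$n$ consistent estimator. If follow-up is bounded, each polynomial rate fails for some design. Both obstructions occur for arbitrarily small $p/n$ and a known baseline hazard. The main tool is an exact equation for the baseline hazard that contains no regression coefficient, together with a global stability inequality for it.

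**Keywords:** Censoring, Cox Regression, Fixed Design, Incidental Parameters, Proportional Asymptotics.

## 1 Introduction

### 1.1 Background

In the model of Cox (1972), a subject with covariates $\mathbf X_i\in\mathbb R^p$ has cumulative hazard $\Lambda_0(t)\exp(\mathbf X_i^\top\beta)$, where $\Lambda_0$ is unknown. For fixed $p$, the maximum partial likelihood estimator (MPLE) is root-$n$ consistent and asymptotically normal without a model for the covariates (Andersen and Gill, 1982).

Ye, Zhang and Zhou (2022) showed that this theory fails when $p/n$ has a positive limit. For Gaussian covariates, they located a phase transition in the existence of the MPLE and described its bias and variance. They asked what holds for more general covariates.

### 1.2 Motivation

Large designs in clinical and economic studies contain indicators of hospitals, surgeons or employers, together with interactions and unit-specific slopes. Such matrices do not resemble Gaussian ones, and they include the incidental parameter problems of Neyman and Scott (1948). In linear regression this does not prevent estimation, because least squares is unbiased for every design. We ask two questions.

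- **(A)** Can a Cox coefficient be estimated at the least squares rate, with valid confidence intervals, when the design is deterministic and $p$ is proportional to $n$?
- **(B)** If this is not always possible, is the obstacle the dimension, the unknown baseline hazard, or the censoring?

### 1.3 Prior works and our contribution

Proportional asymptotics for the Cox model were derived for random designs by Coolen et al. (2017), Ye et al. (2022) and Massa and Coolen (2024). Related results for generalized linear models assume Gaussian covariates or linear images of independent coordinates (Sur and Candès, 2019; Chen, Liu and Mukherjee, 2024). Debiased Cox estimators require sparsity (Yu, Bradic and Samworth, 2018) or at least $p^2\log p=o(n)$ (Xia, Nan and Li, 2021). For smooth Z-estimators, the jackknife reaches dimension about $n^{2/3}$ (Lin et al., 2024).

Fixed designs of proportional dimension are well understood in linear regression (Cattaneo, Jansson and Newey, 2018; Kline, Saggio and Sølvsten, 2020). In the Cox model, stratification removes a single family of group intercepts (Holt and Prentice, 1974). Functional differencing provides moment restrictions for more general fixed effects in parametric models (Bonhomme, 2012; Bonhomme and Dano, 2023), but it does not by itself give identification or rates.

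Our results are as follows.

- **(i)** The answer to (A) is positive under Assumptions A1–A3 below. These require bounded linear predictors, a non-negligible lowest-risk group and long follow-up. The ratio $p/n$ may be arbitrarily close to one, and $\Lambda_0$ need not be differentiable. The rate has no logarithmic loss (Theorem 3.1). An additional Lindeberg-type condition gives asymptotic normality and conservative confidence intervals (Theorems 3.2 and 3.3).
- **(ii)** Censoring is an obstacle even when $p/n$ is small and $\Lambda_0$ is known. The root-$n$ rate can fail once the censoring tail is lighter than the survival tail by a power (Theorem 4.1). With bounded follow-up, no polynomial rate holds for all designs (Theorem 4.2).

### 1.4 Technical tools

We combine leave-one-out least squares, as used by Kline et al. (2020), with the memoryless property of the exponential law. This gives an exact equation for the baseline hazard. Its one-subject form is the Gumbel case of the covariance identity for infinitely divisible laws (Arras and Houdré, 2019).

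The equation is nonlinear and nonlocal. The main new step is to show that it has a Lipschitz inverse, uniformly over designs. We prove this by combining an $L^1$ inequality of Kato type with a monotonicity inequality.

The estimator is a one-step correction whose weights balance worst-case bias against size, in the spirit of Donoho (1994). The confidence interval adapts the group $t$-statistic of Ibragimov and Müller (2010). The lower bounds use zero-information submodels (Chamberlain, 1986; Hahn, 1994) and moment matching (Lepski, Nemirovski and Spokoiny, 1999).

Section 2 gives the setup and the equation. Section 3 presents the estimator and its theory, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Basic setup

Let $\mathbf X$ be a deterministic $n\times p$ matrix and let $\eta=\mathbf X\beta$. The survival times are independent, with
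$$\mathbb P(T_i>t)=\exp\{-e^{\eta_i}\Lambda_0(t)\},$$
where $\Lambda_0$ is an unknown increasing homeomorphism of $[0,\infty)$. The censoring times $C_i\in[0,\infty]$ are i.i.d. and independent of the survival times, with unknown $G(t)=\mathbb P(C_i>t)$. We observe $\widetilde T_i=T_i\wedge C_i$ and $\Delta_i=\mathbf 1\{T_i\le C_i\}$.

Let $V$ be the span of $\mathbf 1$ and the columns of $\mathbf X$, and let $H$ be the orthogonal projection onto $V$. Put
$$R=I-H,\qquad R^\circ=R-\operatorname{diag}(R),\qquad m=\operatorname{tr}R,\qquad \pi_i=R_{ii}/m .$$
The weighted marginal survival function is $\bar S(t)=\sum_i\pi_i\mathbb P(T_i>t)$.

The target is an identifiable contrast, that is, a linear function of the form
$$\mathbf c^\top\beta=s_n\theta,\qquad \theta=a^\top\eta,$$
where $s_n>0$ and $a\in V$ is a unit vector orthogonal to $\mathbf 1$. Here $s_n$ is the standard error of least squares for $\mathbf c^\top\beta$ in a linear model with an intercept and unit noise. For one coefficient in a well-conditioned design, $s_n\asymp n^{-1/2}$.

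Fix $\delta\in(0,1)$, $K\ge2$ and $\gamma\in(0,1/50)$. Everything else may change with $n$.

- **A1** $p+1\le\delta n$ and $\|\eta\|_\infty\le K-1$.
- **A2** $\max_i\mathbb P(T_i>t)\le K\bar S(t)^{1-\gamma/2}$ for all $t$.
- **A3** $G(t)\ge K^{-1}\bar S(t)^{1-21\gamma}$ and $\log\{G(s)/G(t)\}\le K\{\Lambda_0(t)-\Lambda_0(s)\}$ for all $0\le s\le t$.

The next assumption is used only for limit distributions.

- **A4** $\|a\|_\infty\to0$, and $\max_i|\sum_jH_{ij}F(\eta_j)|=o(\sqrt n)$ for every fixed continuous function $F$.

**Remark 2.1.** A2 holds if the subjects whose hazard is within a factor $(1-\gamma/2)^{-1}$ of the smallest have total $\pi$-weight at least $1/K$. For example, suppose the leverages $H_{ii}$ stay away from one, the empirical law of the $\eta_i$ converges, and $\min_i\eta_i$ tends to the left endpoint of the limiting support. Then A2 holds for every $\gamma$, with a suitable $K$. In that case the tail bound in A3 asks only that $G\ge c\bar S^{\varkappa}$ for some $c>0$ and $\varkappa<1$.

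A3 includes uncensored data. It also allows an arbitrarily large fixed proportion of censoring, so there may be far fewer failures than covariates. The second part of A4 holds, for instance, if $\max_i\sum_j|H_{ij}|=o(\sqrt n)$.

Below, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants depending on $\delta,K,\gamma$. Integrals without limits are over $(0,\infty)$.

### 2.2 An equation for the baseline hazard

For $\eta\in V$, put $\lambda_i=e^{\eta_i}/\sum_j\pi_je^{\eta_j}$. Define $\Lambda=\Lambda_\eta$ and the vector $S(x)=(S_i(x))_{i\le n}$ by
$$S_i(x)=e^{-\lambda_i\Lambda(x)},\qquad \sum_i\pi_iS_i(x)=e^{-x}.$$
On the time scale $x=-\log\bar S(t)$, subject $i$ has survival function $S_i$, and $\Lambda$ is the normalized cumulative baseline hazard. Let
$$\Theta=\{\eta\in V:\ \|\eta\|_\infty\le K,\ \ S_i(x)\le Ke^{-(1-\gamma)x}\text{ for all }i,x\}.$$
This compact set contains the true $\eta$ under A1 and A2. We summarize $\eta$ by $w_\eta=(u_\eta,b_\eta)$, where
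$$u_\eta(x)=n^{-1/2}a^\top S(x),\qquad b_\eta(x,y)=m^{-1}S(x)^\top R^\circ S(y).$$
For every $\eta$, we have $u_\eta(0)=0$ and $b_\eta(x,0)=b_\eta(0,x)=-e^{-x}$.

Up to sign, the derivatives of $\Lambda^{-1}$ are cumulants of laws on $[e^{-2K},e^{2K}]$. Also $\|R^\circ\|_{\rm op}\le1$ and $m\ge(1-\delta)n$. Hence, uniformly over $\Theta$, we have $\Lambda(0)=0$, $\Lambda'(0)=1$ and $c\le\Lambda'\le C$, and each higher derivative of $\Lambda$ is bounded. It follows that
$$|S_i^{(k)}(x)|+|u_\eta^{(k)}(x)|\le C_ke^{-(1-\gamma)x},\qquad |\partial_x^j\partial_y^kb_\eta(x,y)|\le C_{j,k}e^{-(1-\gamma)(x+y)}.\tag{1}$$

Define
$$\Psi(\Lambda,b)(x)=\int_x^\infty\log\{\Lambda(y)-\Lambda(x)\}e^{-y}dy-\int\log\Lambda(y)\,\partial_yb(x,y)\,dy.$$

**Lemma 2.1.** *For every $\eta\in\Theta$,*
$$\Psi(\Lambda_\eta,b_\eta)=0,\qquad a^\top\eta=\sqrt n\int u_\eta'\log\Lambda_\eta .$$

*Proof.* Let $z_i=\log\lambda_i+\gamma_E$, where $\gamma_E$ is Euler's constant. Since $\Lambda(T_i)$ is exponential with rate $\lambda_i$, memorylessness gives
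$$\int_x^\infty\log\{\Lambda(y)-\Lambda(x)\}S_i'(y)\,dy=S_i(x)z_i.$$
The case $x=0$ proves the second identity. For the first, the same formula gives
$$m\Psi(\Lambda_\eta,b_\eta)(x)=-S(x)^\top\{\operatorname{diag}(R)+R^\circ\}z=-S(x)^\top Rz,$$
which vanishes because $z\in V$. ∎

Thus $b$ determines $\Lambda$, and then $u$ determines $\theta$, provided that the first equation can be inverted.

**Proposition 2.2.** *Let $\eta\in\Theta$ and $p+1\le\delta n$. Let $\widetilde\Lambda\in C^3$ satisfy $\widetilde\Lambda(0)=0$, $C_1^{-1}\le\widetilde\Lambda'\le C_1$ and $|\widetilde\Lambda''|,|\widetilde\Lambda'''|\le C_1$. Put $h=\log(\widetilde\Lambda/\Lambda_\eta)$ and $\rho=\Psi(\widetilde\Lambda,b_\eta)$, and let $h_0$ be a median of $h$ on $[0,1]$. For $\omega\in\{2\gamma,6\gamma\}$,*
$$\int|h-h_0|e^{-(1+\gamma-\omega)x}dx\le C\int e^{\omega x}|\rho'(x)|\,dx,$$
*where $C$ depends only on $\delta,K,\gamma,C_1$.*

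The inequality is global: $\widetilde\Lambda$ need not be close to $\Lambda_\eta$.

## 3 Asymptotic Theory for Fixed Designs

### 3.1 The estimator

The estimator uses the design, the ranks of the $\widetilde T_i$, the indicators $\Delta_i$, and the constants $K,\gamma$. For large $n$, set
$$L=\frac{\log n}{2(1-9\gamma)},\qquad \ell=n^{-\gamma/40},\qquad x_1=\log(1/\ell).$$

**Risk-set averages.** Let $Y_i(t)=\mathbf 1\{\widetilde T_i>t\}$ and $\bar Y=\sum_i\pi_iY_i$. Define
$$\widehat A(t)=\sum_{i:\widetilde T_i\le t}\frac{\pi_i\Delta_i}{\bar Y(\widetilde T_i-)},\qquad \hat t_x=\inf\{t\ge0:\widehat A(t)\ge x\},\qquad \widehat S_i(x)=e^{-x}\frac{Y_i(\hat t_x)}{\bar Y(\hat t_x)}\mathbf 1\{x\le L\}.$$
Undefined ratios are set to zero. Let $\widehat w$ be obtained from the formula for $w_\eta$ by replacing $S$ with $\widehat S$.

**Pilot fit.** Let $\widetilde\eta$ be a measurable minimizer of $\|\widehat w-w_{\eta'}\|$ over $\eta'\in\Theta$, where
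$$\|(u,b)\|^2=\int e^{14\gamma x}u^2+\iint e^{14\gamma(x+y)}b^2.$$
The vector $\widetilde\eta$ itself need not be close to $\eta$.

**Correction.** Let $\mathcal D$ be the set of $d\in C^3$ with $d(0)=0$ and $|d^{(j)}(x)|\le e^{(1-4\gamma)x}$ for $j=1,2,3$. The linearizations of the two identities in Lemma 2.1 are
$$J_\eta d(x)=\int_x^\infty\frac{d(y)-d(x)}{\Lambda_\eta(y)-\Lambda_\eta(x)}e^{-y}dy-\int\frac{d(y)}{\Lambda_\eta(y)}\partial_yb_\eta(x,y)\,dy,\qquad \alpha_\eta(d)=\int\frac{d}{\Lambda_\eta}u_\eta'.$$
Among absolutely continuous functions that vanish on $[x_1,\infty)$ and have square-integrable derivative, let $f_\eta$ minimize
$$\Omega_\eta(f)=\sup_xe^{-2\gamma x}|f(x)|+\ell^{-\gamma}\sup_{d\in\mathcal D}\Big|\alpha_\eta(d)-\int f\,(J_\eta d)'\Big|+\ell^3\int(f')^2.$$
The minimizer exists and is unique by continuity and strong convexity.

Let $\vartheta$ be zero on $[0,\ell]\cup[x_1,\infty)$, one on $[2\ell,x_1-1]$, and linear in between. Put $g_\eta=\vartheta\log\Lambda_\eta$ and
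$$\mathcal L_\eta(u,b)=-\int g_\eta'u+\iint f_\eta'(x)g_\eta'(y)b(x,y)\,dx\,dy.$$
The estimator of $\mathbf c^\top\beta$ is $s_n\widehat\theta$, where
$$\widehat\theta=a^\top\widetilde\eta+\sqrt n\,\mathcal L_{\widetilde\eta}(\widehat w-w_{\widetilde\eta}).$$

### 3.2 Error analysis

**Theorem 3.1.** *Uniformly over all designs, contrasts and distributions satisfying A1–A3,*
$$s_n\widehat\theta-\mathbf c^\top\beta=O_P(s_n).$$
*More precisely, $\widehat\theta-\theta=Z_n+o_P(1)$, where $\mathbb EZ_n=0$ and $\sigma_n^2:=\mathbb EZ_n^2\le C$.*

### 3.3 Asymptotic distributions

**Theorem 3.2.** *Under A1–A4, $\liminf_n\sigma_n>0$ and $(\widehat\theta-\theta)/\sigma_n\to^dN(0,1)$.*

A general design cannot be split into smaller designs that each identify the contrast. We therefore keep the design intact and add censoring.

Fix an integer $B\ge3$. Assign the subjects independently and uniformly to $B$ groups. Compute $\widehat\theta_k$ after recording everyone outside group $k$ as censored at time zero. Let $\bar\theta$ and $\widehat\sigma^2$ be the sample mean and unbiased sample variance of $\widehat\theta_1,\dots,\widehat\theta_B$.

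**Theorem 3.3.** *Under A1–A4, the interval*
$$s_n\bar\theta\ \pm\ s_n\,\widehat\sigma\,t_{B-1,1-\alpha/2}\sqrt{\frac{B-1}{B(B-2)}}$$
*has length $O_P(s_n)$ and covers $\mathbf c^\top\beta$ with probability at least $1-\alpha-o(1)$.*

## 4 A Phase Transition in the Length of Follow-up

In this section $\Lambda_0(t)=t$, and both $\Lambda_0$ and $G$ are known. The target is $\beta_1$, and $n$ runs over multiples of a fixed integer. For a given design, define
$$\mathcal R_n(r,\epsilon)=\inf_{\widehat\beta_1}\ \sup_{\|\mathbf X\beta\|_\infty\le\epsilon}\mathbb P_\beta(|\widehat\beta_1-\beta_1|>r).$$

**Theorem 4.1.** *Fix $\delta,K,\gamma$ and $\varkappa>1$. There are $\epsilon>0$, an exponential censoring law and designs with $s_n\asymp n^{-1/2}$ such that the following hold.*

1. *Whenever $\|\mathbf X\beta\|_\infty\le\epsilon$, A1–A4 hold with the exponent $1-21\gamma$ in A3 replaced by $\varkappa$.*
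2. *For every $M<\infty$, $\liminf_n\mathcal R_n(Mn^{-1/2},\epsilon)\ge1/2$.*

Since $\gamma$ can be arbitrarily small, Theorems 3.1 and 4.1 place the critical exponent at one. Bounded follow-up causes a larger loss.

**Theorem 4.2.** *Fix $\delta,\epsilon\in(0,1)$, $\kappa>0$ and a censoring law with bounded support. There are designs with $p+1\le\delta n$ and $s_n\asymp n^{-1/2}$, satisfying A4 whenever $\|\mathbf X\beta\|_\infty\le\epsilon$, for which*
$$\liminf_n\mathcal R_n(n^{-\kappa},\epsilon)\ge1/2 .$$

This covers the uniform censoring on $[1,2]$ used in the simulations of Ye et al. (2022). Under such censoring, a root-$n$ theory needs more than a small $p/n$, bounded linear predictors and A4.

## 5 Conclusion

Under A1–A3, a Cox contrast can be estimated at the least squares rate for deterministic designs of proportional dimension. With A4, it also admits valid confidence intervals. The critical exponent in the follow-up condition cannot be improved.

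The results have limits. Bounded linear predictors exclude exactly Gaussian designs with fixed nonzero signal strength. Covariate-dependent censoring and the critical exponent itself are not treated, and we do not know whether A2 is needed. The pilot fit is nonconvex, and we claim neither a polynomial-time algorithm nor the smallest possible variance.

# Supplementary Material

The estimator is invariant under increasing changes of time. In Sections S1–S4 we therefore work on the scale where $T_i$ has survival function $S_i$. Sections S1–S3 use only
$$p+1\le\delta n,\quad \eta\in\Theta,\quad G(x)\ge ce^{-(1-20\gamma)x},\quad \log G\text{ is }C\text{-Lipschitz on }[0,\infty).\tag{S1}$$

## S1 Proof of Proposition 2.2

Write $\Lambda=\Lambda_\eta$ and $b=b_\eta$. Since $\int\partial_yb\,dy=e^{-x}$, multiplying $\widetilde\Lambda$ by a constant leaves $\rho$ unchanged. As $h$ is bounded, we may assume $h_0=0$. Put
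$$P=\int e^{\omega x}|\rho'|,\qquad M=\int|h|e^{-(1-\gamma)x},\qquad Q=P+M,$$
$$D(x)=\int_x^\infty\log\frac{\widetilde\Lambda(y)-\widetilde\Lambda(x)}{\Lambda(y)-\Lambda(x)}\,e^{-y}dy.$$
Lemma 2.1 gives $D=\rho+\int h\,\partial_yb\,dy$. Hence, by (1),
$$|D'(x)|\le|\rho'(x)|+CMe^{-(1-\gamma)x}.\tag{S2}$$

### An $L^1$ inequality

Let $d=\widetilde\Lambda-\Lambda$ and $\Lambda_\tau=\Lambda+\tau d$. Differentiating in $\tau$ and using Fubini's theorem,
$$D(x)=\int_x^\infty d'(v)k(x,v)\,dv,\qquad k(x,v)=\int_v^\infty\!\int_0^1\frac{e^{-y}\,d\tau\,dy}{\Lambda_\tau(y)-\Lambda_\tau(x)}.$$
The kernel increases in $x\in[0,v)$. Since $\Lambda_\tau'\asymp1$,
$$k(0,v)\asymp e^{-v}\log(1+1/v),\qquad 0\le k(x,v)-k(0,v)\le Ce^{-v}\log\frac v{v-x}.\tag{S3}$$

Let $\bar D(x)=\int_x^\infty|d'(v)|k(x,v)\,dv$. We have
$$D(x)-D(x+\epsilon)=\int_x^{x+\epsilon}d'(v)k(x,v)\,dv-\int_{x+\epsilon}^\infty d'(v)\{k(x+\epsilon,v)-k(x,v)\}\,dv.$$
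In the first integral $d'$ varies by $O(\epsilon)$, and the kernel has mass $O(\epsilon\log(1/\epsilon))$. In the second the kernel difference is nonnegative. Therefore
$$|D(x)-D(x+\epsilon)|\ge\bar D(x)-\bar D(x+\epsilon)-O(\epsilon^2\log(1/\epsilon)).$$
Summing over a partition and letting its mesh vanish gives
$$\bar D(x)-\bar D(x')\le\int_x^{x'}|D'|\qquad(x<x').\tag{S4}$$

Letting $x'\to\infty$ and using (S2), we get $\bar D(x)\le CQe^{-\omega x}$. By (S3), $\int_j^{j+1}|d'|\le CQ(1+j)e^{(1-\omega)j}$ for integers $j\ge0$. Since $|h(x)|\le C|d(x)|/x$,
$$|h(x)|\le CQ(1+1/x)e^{(1-\omega)x}.\tag{S5}$$

We need a better bound near zero. For $x_0\le1/2$ and $x\in[x_0,2x_0]$, (S2) and (S4) give
$$\int_0^x|d'|k(0,v)\,dv\le P+Cx_0M+\int_x^\infty|d'|\{k(x,v)-k(0,v)\}\,dv.$$
Average over $x\in[x_0,2x_0]$. By (S3), the averaged kernel in the last integral is at most
$$Ce^{-v}(x_0/v)\mathbf 1\{v>x_0\}\le Ck(0,v)/\log(1/x_0),$$
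because $v\log(1+1/v)$ is increasing. Consequently,
$$\int_0^{x_0}|h|\le C\int_0^{x_0}|d'(v)|\log(x_0/v)\,dv\le CP+\frac{CQ}{\log(1/x_0)}.$$
Use this bound near zero and (S5) elsewhere. For each $\iota>0$ we obtain a constant $C_\iota$ such that $N=C_\iota Q$ satisfies
$$M_N:=\int(|h|-N)_+e^{-(1-\gamma)x}dx\le CP+\iota Q.\tag{S6}$$

### A monotonicity inequality

Let $f=\max\{-N,\min(h,N)\}$ and $g_\tau=\log\Lambda+\tau h$. Then $D(x)=\int_x^\infty h(y)e^{-y}dy+D_1(x)$, where
$$D_1(x)=\int_x^\infty\{h(y)-h(x)\}\kappa(x,y)e^{-y}dy,\qquad \kappa(x,y)=\int_0^1\frac{d\tau}{e^{g_\tau(y)-g_\tau(x)}-1}.$$
Each $g_\tau$ is increasing. So $\kappa$ increases in $x$, vanishes at $x=0$, and is at most $Cy/(y-x)$. In particular $D_1(0)=0$. Define
$$\Phi(x,y)=\int_{h(x)}^{h(y)}\{h(y)-z\}\mathbf 1\{|z|<N\}\,dz.$$
Then $0\le\Phi\le C(y-x)^2$, and $\partial_x\Phi=-\{h(y)-h(x)\}f'(x)$ almost everywhere. Two integrations by parts give
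$$-\int fD_1'=\int f'D_1=\iint_{x<y}\Phi\,\partial_x\kappa\;e^{-y}\,dx\,dy\ge0.$$

Write $\mu_f=(\mathbb Ef(T_i))_{i\le n}$. The $\pi$-average of the densities of the $T_i$ is $e^{-x}$, so
$$NP\ge-\int f\rho'\ge\int fhe^{-x}+\frac{\mu_f^\top R^\circ\mu_h}m=\sum_i\pi_i\operatorname{Cov}\{f(T_i),h(T_i)\}+\frac{\mu_f^\top R\mu_h}m.$$

Both $f$ and $h-f$ are nondecreasing functions of $h$, so each covariance is at least $\operatorname{Var}f(T_i)$. The density of $T_i$ is bounded below on $[0,1]$, where $f$ has median zero. This gives $\operatorname{Var}f(T_i)\ge c\,\mathbb Ef(T_i)^2$. Since $R$ is a projection,
$$\mu_f^\top R\mu_h\ge-|\mu_{h-f}|^2/4\ge-CnM_N^2.$$
It follows that $\int f^2e^{-x}\le C(NP+M_N^2)$.

By Cauchy–Schwarz, $M\le C(\int f^2e^{-x})^{1/2}+M_N$. With (S6), this yields
$$M^2\le C(C_\iota PQ+P^2+\iota^2Q^2).$$
A sufficiently small fixed $\iota$ gives $Q\le CP$. The proposition follows by using $M\le CP$ on $[0,1]$ and (S5) on $[1,\infty)$. ∎

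## S2 Expansion of the risk-set averages

Let $N_i(t)=\Delta_i\mathbf 1\{\widetilde T_i\le t\}$ and $\bar y(t)=\mathbb E\bar Y(t)=e^{-t}G(t)$. Define
$$U_i=\frac{Y_i}G-S_i,\qquad \zeta=\frac{\bar Y}{\bar y}-1,\qquad \xi_i(t)=\int_0^t\frac{dN_i-Y_i\,ds}{\bar y},\qquad \xi=\sum_i\pi_i\xi_i.$$
The processes $U_i$, $\zeta$ and $\xi$ are centered. Put $F=-\xi S'-(\xi+\zeta)S$. Let $W=(W_1,W_2)$ vanish when an argument exceeds $L$, and otherwise set
$$W_1(x)=n^{-1/2}a^\top(U+F)(x),$$
$$mW_2(x,y)=(U+F)(x)^\top R^\circ S(y)+S(x)^\top R^\circ(U+F)(y)+U(x)^\top R^\circ U(y).$$

**Lemma S2.1.** *Under (S1), $\mathbb E\|W\|^2\le C/n$ and $\|\widehat w-w_\eta-W\|=O_P(n^{-1/2-\gamma/5})$.*

*Proof.* Put $\varepsilon_x=n^{-1/2}e^{(1-10\gamma)x}$ and $v_x=e^{-9\gamma x}$. On $[0,L+1]$,
$$\frac1{n\bar y(x)}\le C\varepsilon_x^2,\qquad \frac{S_i(x)}{G(x)}\le Cv_x^2,\qquad \sqrt n\,\varepsilon_xS_i(x)\le Cv_x,\qquad \varepsilon_x\le Cn^{-\gamma/2}.$$
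Since $\pi_i\le C/n$, we have $\mathbb E\{\xi(x)^2+\zeta(x)^2\}\le C\varepsilon_x^2$ and $\mathbb EU_i(x)^2\le Cv_x^2$. Independence and $\|R^\circ\|_F^2\le n$ now give $\mathbb EW_1(x)^2\le Cv_x^2/n$ and $\mathbb EW_2(x,y)^2\le Cv_x^2v_y^2/n$. This proves the first claim.

In the rest of the proof, $\lesssim$ allows powers of $\log n$.

*The time change.* The summands of $\xi(t)$ and $\zeta(t)$ are bounded by $C\varepsilon_t^2$. For $|t-s|\le1$, the increments of these processes have variance at most $C\varepsilon_t^2|t-s|$. Apply Bernstein's inequality on a grid of mesh $n^{-4}$. With probability tending to one, no grid cell contains two positive observation times. We obtain an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ on which
$$|\xi(t)|+|\zeta(t)|\lesssim\varepsilon_t,\qquad |\xi(t)-\xi(s)|+|\zeta(t)-\zeta(s)|\lesssim\varepsilon_t(|t-s|+\varepsilon_t^2)^{1/2}$$
for all such $s,t\le L+1$. On $\mathcal E$ we have $\bar Y\le2\bar y$, so $\xi$ has variation at most $C$ on each unit interval.

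Now
$$\widehat A(t)-t-\xi(t)=-\int_0^t\frac{\zeta(s-)}{1+\zeta(s-)}\,d\xi(s).$$
On $[j,j+1]$, freeze the integrand on blocks of length about $\varepsilon_j$. Both the frozen integral and the error from freezing are $\lesssim\varepsilon_j^{3/2}$. Summing over $j$ gives $|\widehat A(t)-t-\xi(t)|\lesssim\varepsilon_t^{3/2}$.

The jumps of $\widehat A$ are $O(\varepsilon_t^2)$. Hence, for $x\le L$, the point $\hat t_x$ lies in a deterministic interval $I_x\ni x$ of length $\lesssim\varepsilon_x$, and
$$|\hat t_x-x+\xi(x)|\lesssim\varepsilon_x^{3/2}.$$
We have $\widehat S(x)=\kappa_x(S+U)(\hat t_x)$ with $\kappa_x=e^{\hat t_x-x}/\{1+\zeta(\hat t_x)\}$. Taylor's formula gives
$$\widehat S=S+U+F+U^*+r,\qquad U^*(x)=\kappa_xU(\hat t_x)-U(x),\tag{S7}$$
where $|\kappa_x-1|\lesssim\varepsilon_x$, $|F(x)|\lesssim v_x$ and $|r(x)|\lesssim\varepsilon_x^{1/2}v_x$ on $\mathcal E$.

*Maximal bounds.* The process $M_i=Y_i/(S_iG)$ is a martingale, and
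$$dU_i=S_i\,dM_i+(S_i'/S_i)U_i\,dt.$$
The martingale increment $\mathsf m_i=\int_{I_x}S_i\,dM_i$ has variance $\int_{I_x}S_i^2\,d\{1/(S_iG)\}\lesssim\varepsilon_xv_x^2$. Let $t_0=\min I_x$. For coefficients $c_i$ in any normed space, Doob's and Minkowski's inequalities give
$$\Big\|\sup_{t\in I_x}\Big|\sum_ic_i\{U_i(t)-U_i(t_0)\}\Big|\Big\|_{L^2}\le2\Big\|\sum_ic_i\mathsf m_i\Big\|_{L^2}+\int_{I_x}\Big\|\sum_ic_i\frac{S_i'}{S_i}U_i(t)\Big\|_{L^2}dt.\tag{S8}$$
Thus, for a deterministic unit vector $e$, the following bounds hold in $L^2(\mathbb P)$:
$$\sup_{I_x}|e^\top U|\lesssim v_x,\qquad \sup_{I_x}|U|\lesssim\sqrt n\,v_x,\qquad \sup_{s\in I_x,\,t\in I_y}|U(s)^\top R^\circ U(t)|\lesssim\sqrt n\,v_xv_y.\tag{S9}$$
Each gains a factor $\varepsilon_x^{1/2}$ if $U$ on $I_x$ is replaced by $U(\cdot)-U(x)$.

For the last bound, write the sum over $i\ne j$ as four times the average, over subsets $A$ of subjects, of the sum over $i\in A$, $j\notin A$. Apply (S8) in $s$, conditionally on the subjects outside $A$ and with the supremum norm in $t$. Then apply it in $t$. What remains are bilinear forms in independent centered variables, which are bounded using $\|R^\circ\|_F\le\sqrt n$.

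*Remainders.* Substitute (S7) in $\widehat S(x)^\top R^\circ\widehat S(y)$. On $\mathcal E$, every term containing $r$ or $U^*$ has $L^2$ norm $\lesssim n^{1/2-\gamma/4}v_xv_y$. Products of $F$ with $F$, $U$ or $U^*$ have $L^2$ norm $\lesssim v_xv_y$. Here we use (S9) and the fact that $F(x)$ combines the deterministic vectors $S(x),S'(x)$ with coefficients $\lesssim\varepsilon_x$.

The remaining terms form $m(b_\eta+W_2)$. The linear component is handled in the same way. Integrating these bounds proves the claim for arguments up to $L$. By (1), the part of $w_\eta$ beyond $L$ has norm at most $Ce^{-(1-8\gamma)L}\le Cn^{-1/2-\gamma/2}$. ∎

## S3 Error analysis of the estimator

### The weights

For $d\in\mathcal D$, put
$$q(x,s)=\frac{\int_0^1d'(x+\tau s)\,d\tau}{\int_0^1\Lambda_\eta'(x+\tau s)\,d\tau}.$$
Then
$$J_\eta d(x)=e^{-x}\int q(x,s)e^{-s}ds-\int q(0,y)\,\partial_yb_\eta(x,y)\,dy.\tag{S10}$$
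Hence $|(J_\eta d)^{(j)}(x)|\le Ce^{-4\gamma x}$ for $j\le2$.

Suppose first that $d'$ has compact support. Apply Proposition 2.2 with $\omega=2\gamma$ to $\Lambda_\eta+td$, use $\int u_\eta'=0$, and let $t\to0$. This gives
$$|\alpha_\eta(d)|\le C\int e^{2\gamma x}|(J_\eta d)'|.$$
Cutting off $d'$ and using dominated convergence extends the inequality to the span of $\mathcal D$. By the Hahn–Banach theorem, there is a function $f_0$ with $|f_0(x)|\le Ce^{2\gamma x}$ and $\alpha_\eta(d)=\int f_0\,(J_\eta d)'$ on $\mathcal D$.

Consider
$$f(x)=\ell^{-1}\int_x^{x+\ell}f_0(z)\mathbf 1\{\ell\le z\le x_1\}\,dz.$$
Moving the averaging onto $(J_\eta d)'$ shows that $|\alpha_\eta(d)-\int f(J_\eta d)'|\le C(\ell+e^{-2\gamma x_1})\le C\ell^{2\gamma}$. Also $|f(x)|\le Ce^{2\gamma x}$ and $\int(f')^2\le C\ell^{-3}$. So $\min\Omega_\eta\le C$. For every $\eta\in\Theta$, we conclude that
$$|f_\eta(x)|\le Ce^{2\gamma x},\qquad \sup_{d\in\mathcal D}\Big|\alpha_\eta(d)-\int f_\eta(J_\eta d)'\Big|\le C\ell^\gamma,\qquad \|f_\eta'\|_2\le C\ell^{-3/2}.\tag{S11}$$
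Directly, $\|g_\eta'\|_2\le C\ell^{-1}$. Thus the operator norm satisfies $\|\mathcal L_\eta\|\le C\ell^{-5/2}$.

### The pilot fit

Tildes denote quantities at $\widetilde\eta$, and we omit the subscript at the true $\eta$. By Lemma S2.1, with probability tending to one,
$$\|\widetilde w-w\|\le2\|\widehat w-w\|\le n^{-1/2}\log n.$$
We work on this event. Write $r_n$ for deterministic quantities of size $n^{-1/2+o(1)}$.

We use a consequence of the Gagliardo–Nirenberg inequality. Suppose a function on a unit interval or square has $L^1$ norm at most $r_n$, and its derivatives of each order are bounded uniformly in $n$. Then each fixed derivative is at most $r_n$ in supremum norm.

By (1), the derivatives of $\widetilde u-u$ and $\widetilde b-b$ up to order two are therefore bounded by $r_ne^{-7\gamma x}$ and $r_ne^{-7\gamma(x+y)}$, respectively. Since $\Psi(\widetilde\Lambda,\widetilde b)=0$,
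$$\rho(x):=\Psi(\widetilde\Lambda,b)(x)=\int\log\widetilde\Lambda(y)\,\partial_y(\widetilde b-b)(x,y)\,dy.\tag{S12}$$
Proposition 2.2 with $\omega=6\gamma$ gives $\int|h-h_0|e^{-(1-5\gamma)x}\le r_n$ for $h=\log(\widetilde\Lambda/\Lambda)$. All derivatives of $h$ are bounded, and $h(0)=0$. Interpolating again, we obtain $|h^{(j)}(x)|\le r_ne^{(1-5\gamma)x}$ for $0\le j\le3$. Hence
$$d_*:=\widetilde\Lambda-\Lambda\in r_n\mathcal D.$$

Take geometric means of these bounds with the a priori bounds of Section 2.2. For large $n$ and $1\le j\le3$, this gives
$$|d_*^{(j)}(x)|\le n^{-\gamma/3}e^{\gamma x},\quad |(\widetilde u-u)'(x)|\le n^{-\gamma/3}e^{-(1-2\gamma)x},\quad |\partial_x\partial_y(\widetilde b-b)|\le n^{-\gamma/3}e^{-(1-2\gamma)(x+y)}.\tag{S13}$$

By (S10), (S11) and (S13), $|\Omega_{\widetilde\eta}-\Omega_\eta|\le C\ell^{-\gamma}n^{-\gamma/3}$ at both minimizers. Strong convexity gives $\|\widetilde f'-f'\|_2\le C\ell^{-2}n^{-\gamma/6}$. Since $\widetilde g-g=\vartheta h$, we also have $\|\widetilde g'-g'\|_2\le r_n\ell^{-2}$. Therefore
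$$\|\mathcal L_{\widetilde\eta}-\mathcal L_\eta\|\le C\ell^{-3}n^{-\gamma/6}=Cn^{-11\gamma/120}.\tag{S14}$$

### Proof of Theorem 3.1

Let $q$ correspond to $d_*$. The function $\rho$ is given by (S10) with $\log(1+q)$ in place of $q$, and $h(y)=\log\{1+q(0,y)\}$. We have $1+q\ge c$. So $\log(1+q)-q$ and its $x$-derivative are at most $r_nn^{-\gamma/3}e^{(1-3\gamma)(x+s)}$ in absolute value. Together with (S11), this gives
$$\int hu'=\int f\rho'+O(r_n\ell^\gamma).$$
By Lemma 2.1 and (S12),
$$\frac{a^\top\widetilde\eta-\theta}{\sqrt n}=\int(\widetilde u-u)'\log\widetilde\Lambda+\iint f(x)\log\widetilde\Lambda(y)\,\partial_x\partial_y(\widetilde b-b)+o(n^{-1/2}).$$

Replacing $\log\widetilde\Lambda$ by $\widetilde g$ costs $O(r_n\ell^{6\gamma})$. Integrate by parts; there are no boundary terms, because $\widetilde w-w$ vanishes when an argument is zero. Then replace $\widetilde g'$ by $g'$. This yields
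$$a^\top\widetilde\eta-\theta=\sqrt n\,\mathcal L_\eta(\widetilde w-w)+o(1).$$
Now use (S14), Lemma S2.1 and $\ell^{-5/2}n^{-\gamma/5}\to0$ to obtain
$$\widehat\theta-\theta=Z_n+o_P(1),\qquad Z_n=\sqrt n\,\mathcal L_\eta(W).$$

It remains to bound the variance. Define the vectors
$$\varphi=\int f'U,\quad \psi=\int g'U,\quad c_f=\frac{\sqrt n}mR^\circ\!\int g'S,\quad c_g=-a+\frac{\sqrt n}mR^\circ\!\int f'S.$$
Then
$$Z_n=c_f^\top\Big(\varphi+\int f'F\Big)+c_g^\top\Big(\psi+\int g'F\Big)+\frac{\sqrt n}m\varphi^\top R^\circ\psi.$$
For $\chi\in\{f,g\}$, we have $|\chi(0)|\le C$ and $|\chi(x)|\le C\{e^{2\gamma x}+\log_+(1/x)\}$. For right-continuous $z$ of locally bounded variation,
$$\Big|\int\chi'z\Big|\le|\chi(0)z(0)|+\int|\chi|\,|dz|.\tag{S15}$$
Taking $z=S_i$ shows that $|c_f|+|c_g|\le C$. Taking $z=Y_i/G$ bounds the left side by $C\Gamma_i$, where
$$\Gamma_i=\mathbf 1\{\widetilde T_i>0\}\,\{1+\log_+(1/\widetilde T_i)\}\,\frac{e^{3\gamma\widetilde T_i}}{G(\widetilde T_i)}.$$

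Each of $c_f^\top F$ and $c_g^\top F$ has the form $\xi p_1+\zeta p_2$, with deterministic $p_k$ satisfying $|p_k|+|p_k'|\le C\sqrt n\,e^{-(1-\gamma)x}$. Note that $|\xi_i(x)|\le2/\bar y(x\wedge\widetilde T_i)$. So for $z=\pi_i(\xi_ip_1+Y_ip_2/\bar y)$, the bound (S15) is at most $Cn^{-1/2}\Gamma_i$.

On $(0,\infty)$ the density of $\widetilde T_i$ is at most $CS_iG$. By (S1),
$$S_i(x)\,G(x)^{-1-\gamma}e^{3\gamma(2+\gamma)x}\le Ce^{-12\gamma x}.$$
Hence $\mathbb E\Gamma_i^{2+\gamma}\le C$. We have shown that
$$Z_n=\sum_i\tau_i+\frac{\sqrt n}m\sum_{i\ne j}R_{ij}\varphi_i\psi_j,\tag{S16}$$
where $(\tau_i,\varphi_i,\psi_i)$ is a centered function of observation $i$. In $L^{2+\gamma}$, the norms of $\varphi_i$ and $\psi_i$ are at most $C$. The norm of $\tau_i$ is at most $C\omega_i$, where
$$\omega_i=|c_{f,i}|+|c_{g,i}|+n^{-1/2},\qquad \sum_i\omega_i^2\le C.$$
Thus $\mathbb EZ_n=0$ and $\mathbb EZ_n^2\le C$. All bounds are uniform under (S1). ∎

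## S4 Asymptotic distributions

### Proof of Theorem 3.2

For $\chi\in\{f,g\}$,
$$\int\chi'S_i=-\chi(0)+\int\chi\,\lambda_i\Lambda'e^{-\lambda_i\Lambda}.$$
On $[\min_j\eta_j,\max_j\eta_j]$ this is a bounded Lipschitz function of $\eta_i$, with uniform constants, and it extends to one on $[-K,K]$. By the Arzelà–Ascoli theorem and $\|Hv\|_\infty\le\sqrt n\|v\|_\infty$, A4 holds uniformly over such functions. Hence $\max_i\omega_i\to0$.

We use Lindeberg replacement, as in Rotar' (1979). Replace the triples in (S16) one at a time by Gaussian triples with the same covariance. The statistic is affine in each triple. The part containing triple $i$ is
$$\tau_i+\frac{\sqrt n}m\{\varphi_i(R^\circ\psi)_i+\psi_i(R^\circ\varphi)_i\}.$$
Its $L^{2+\gamma}$ norm is at most $C\omega_i$, by independence, the Marcinkiewicz–Zygmund inequality and $\sum_jR_{ij}^2\le1$. For a test function with three bounded derivatives, the total replacement error is therefore $O(\sum_i\omega_i^{2+\gamma})=o(1)$.

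The Gaussian version is a linear form plus a centered quadratic form of operator norm $O(n^{-1/2})$, and it has bounded variance. After diagonalization, its cumulants of order at least three are seen to vanish in the limit. Thus $Z_n\to^dN(0,\sigma^2)$ along any subsequence on which $\sigma_n\to\sigma$.

Suppose $\sigma=0$. Consider $\eta'=\eta+a$, with the same baseline and censoring law on the original time scale. All hazards change by factors $1+o(1)$. By Jensen's inequality, so does $-\log\bar S$, uniformly in time. The slack between A1–A3 and (S1) shows that (S1) holds for $\eta'$ when $n$ is large.

The likelihood ratio of $\eta'$ to $\eta$ has second moment at most $\prod_ie^{2a_i}/(2e^{a_i}-1)\le C$. Since $\widehat\theta-\theta\to0$ in probability under $\eta$, the same holds under $\eta'$. But $a^\top\eta'=\theta+1$, so the corresponding variable $Z_n'$ tends to $-1$ in probability. This contradicts its zero mean and bounded variance. ∎

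### Proof of Theorem 3.3

The added censoring replaces $G$ by $G/B$, which preserves the assumptions up to constants. Hence $\widehat\theta_k-\theta=Z^{(k)}+o_P(1)$, where each $Z^{(k)}$ is the same function (S16) of the $k$th censored data set.

The preceding replacement argument applies to linear combinations of the $Z^{(k)}$, with the group label included in each observation. So every subsequence has a further subsequence along which $(Z^{(k)})_{k\le B}$ converges to an exchangeable centered Gaussian vector. Its variance is positive, as in Theorem 3.2. Call its correlation $\varrho$.

We claim that $\varrho\le(B-1)^{-2}$. For one subject, let $O^{(k)}$ be the observation if the subject belongs to group $k$, and a symbol $\varnothing$ otherwise. If $\phi(O^{(1)})$ is centered and $\phi(\varnothing)=z$, direct calculation gives
$$\mathbb E\,\phi(O^{(1)})\phi(O^{(2)})=-z^2,\qquad \mathbb E\,\phi(O^{(1)})^2\ge(B-1)z^2.$$
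On centered functions, the self-adjoint operator $\phi\mapsto\mathbb E\{\phi(O^{(2)})\mid O^{(1)}\}$ thus has spectrum in $[-1/(B-1),0]$. The linear terms of (S16) therefore contribute nonpositive covariance. By tensorization, the quadratic terms contribute at most $(B-1)^{-2}$ times their variance. This proves the claim.

The limit of $\sqrt B(\bar\theta-\theta)/\widehat\sigma$ is a $t_{B-1}$ variable multiplied by
$$\sqrt{\frac{1+(B-1)\varrho}{1-\varrho}}\le\sqrt{\frac{B-1}{B-2}}.$$
This proves coverage. The length bound follows from $\widehat\sigma=O_P(1)$. ∎

## S5 Lower bounds

Both constructions use $N$ blocks of a fixed even size $k\ge4$, with $1/k<\delta$. Subject $i$ of block $j$ has linear predictor
$$\eta_{ji}=\beta_1z_i+\alpha_jw_{ji}.$$
Thus $n=kN$ and $p=N+1$. There are at most two types of block, with equally many of each type.

By symmetry, $a$ repeats across blocks of the same type, so $\|a\|_\infty=O(n^{-1/2})$. Likewise, $H$ is block diagonal up to a projection of rank at most two whose entries are $O(1/n)$. Hence A4 holds.

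We use the following two-point bound. Suppose two priors are supported on values of $\beta_1$ more than $2r$ apart, and their data mixtures have total variation distance $v$. Then $\mathcal R_n(r,\epsilon)\ge(1-v)/2$. Constants in this section may depend on the construction.

### Proof of Theorem 4.1

Let $w_{ji}=w_i\in[1,2]$, with $w_1,\dots,w_k$ linearly independent over $\mathbb Q$. Choose $z\notin\operatorname{span}(\mathbf 1,w)$. Then $s_n\asymp n^{-1/2}$.

Let $G(t)=e^{-c_0t}$ with $c_0=\min\{2,(1+\varkappa)/2\}$. Choose $\epsilon\le1$ so small that
$$e^\epsilon<c_0,\qquad c_0e^\epsilon\le\varkappa,\qquad e^{-2\epsilon}\ge1-\gamma/2.$$
All hazards lie in $[e^{-\epsilon},e^\epsilon]$, which proves the first assertion.

The data $O$ of a block with hazards $\lambda$ have density
$$p_\lambda=\prod_{i\le k}\lambda_i^{\Delta_i}c_0^{1-\Delta_i}e^{-(\lambda_i+c_0)t_i}.$$
Let $\bar p$ be its mixture when $\beta_1=0$ and $\alpha$ is uniform on $I=[-\epsilon/4,\epsilon/4]$.

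For a bounded centered function $\chi$ on $I$, consider the path with $\beta_1=t$ and prior density $1-t\chi$ relative to the uniform law. This path is differentiable in quadratic mean, as a marginal of such a path for $(\alpha,O)$. Its score is $\dot s-\mathbb E\{\chi(\alpha)\mid O\}$, where $\dot s$ is the score for $\beta_1$. We show that this score can have arbitrarily small norm.

Let $\phi\in L^2(\bar p)$ be centered and orthogonal to every $\mathbb E\{\chi(\alpha)\mid O\}$. Put $F(\lambda)=\int\phi\,p_\lambda$. We have $\bar p\ge c\exp\{-(e^\epsilon+c_0)\sum_it_i\}$. By Cauchy–Schwarz, $F$ is holomorphic on
$$\{\lambda\in\mathbb C^k:\ \operatorname{Re}\lambda_i>-(c_0-e^\epsilon)/2\text{ for all }i\}.$$
This domain contains the origin because $c_0>e^\epsilon$.

Orthogonality gives $F(e^{w_1\alpha},\dots,e^{w_k\alpha})=0$ for $\alpha\in I$. By analyticity, the identity holds for all real $\alpha$. For large negative $\alpha$, the Taylor series of $F$ at zero gives
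$$\sum_{\mathbf j\in\mathbb N_0^k}F_{\mathbf j}\,e^{(\mathbf j\cdot w)\alpha}=0.$$
The exponents are distinct, and only finitely many lie below any bound. A nonzero term with smallest exponent would dominate as $\alpha\to-\infty$. Hence $F\equiv0$.

The mean of $\phi$ is therefore zero for every value of $\beta_1$, so $\phi\perp\dot s$. It follows that $\dot s$ lies in the closure of the functions $\mathbb E\{\chi(\alpha)\mid O\}$.

For any $\iota>0$, choose $\chi$ so that the score has norm at most $\iota$. Draw the $\alpha_j$ independently, and compare $t=0$ with $t=3M/\sqrt n$. The total variation distance is at most $CM\iota+o(1)$. Since $\iota$ is arbitrary, the two-point bound proves the theorem. ∎

### Proof of Theorem 4.2

We first prove an inequality of Turán–Tijdeman type (see Tijdeman, 1971). Keep $I=[-\epsilon/4,\epsilon/4]$.

**Lemma S5.1.** *Fix an integer $q\ge1$. There is $C=C(q,\epsilon)$ such that, for $D\ge1$, every $P(\alpha)=\sum_{j=0}^D\sum_{l=0}^qc_{jl}\alpha^le^{j\alpha}$ satisfies*
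$$\sum_{j,l}|c_{jl}|\le C^D\|P\|_{L^1(I)}.$$

*Proof.* Let $Q=(D+1)(q+1)$, and list the frequencies with multiplicity as $\mu_1,\dots,\mu_Q$. Write $[P]_r=\max_{|z|\le r}|P(z)|$ and $P_j=Q^{-j}\prod_{i\le j}(\partial-\mu_i)P$. Then
$$P_Q=0,\qquad P_j'=\mu_{j+1}P_j+QP_{j+1}.$$
Cauchy's estimates give $|P_j(0)|\le2^Q[P]_1$. Gronwall's inequality along rays then gives $[P]_r\le(2e^{2r})^Q[P]_1$.

Apply the two-constants theorem in the disc of radius two slit along $I$. It gives $[P]_1\le\|P\|_{L^\infty(I)}^{c}[P]_2^{1-c}$ for some $c>0$. Thus $[P]_r\le C_r^D\|P\|_{L^\infty(I)}$ for each fixed $r$. This also bounds $P'$ on $I$, whence $\|P\|_{L^\infty(I)}\le C^D\|P\|_{L^1(I)}$.

Finally, the functions $\sum_jc_{jl}e^{jz}$ are $2\pi i$-periodic. Evaluate $P$ at $z,z+2\pi i,\dots,z+2\pi iq$ and invert a Vandermonde matrix. This bounds each of these functions on $[0,2\pi i]$ by $C[P]_{2\pi(q+1)}$. Their Fourier coefficients are the $c_{jl}$. ∎

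Additional independent censoring can be simulated, so it suffices to treat a constant censoring time $\tau$. Fix an integer $q>2/\kappa$ and put $\nu=n^{-2/q}$. Let half of the $z_i$ be one and half be zero. Let $w_{ji}=1+\nu_jz_i$, where $\nu_j=\nu$ in half of the blocks and $\nu_j=-\nu$ in the others.

The vector with entries $z_i-(1+\nu_j)(1-z_i)$ is orthogonal to $\mathbf 1$ and to all nuisance columns. It has norm $O(\sqrt n)$, and its inner product with the first column is $n/2$. Hence $s_n\asymp n^{-1/2}$.

Write $\beta_1=\nu\varrho$. In a block with $\nu_j=\pm\nu$, the hazards are
$$\lambda_i=e^\alpha e^{z_iy},\qquad y=\pm\nu(\alpha\pm\varrho).$$
The block likelihood ratio relative to unit hazards is $\prod_i\lambda_i^{\Delta_i}e^{-(\lambda_i-1)t_i}$. It is an entire function of $(e^\alpha,y)$. Since $t_i\le\tau$, Cauchy's estimates bound the coefficient of $e^{j\alpha}y^l$ by $C^{j+1}/j!$, uniformly in the data.

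Take $D=\lceil3\log n/\log\log n\rceil$. For $\alpha\in I$ and $|\varrho|\le1/2$, truncating the series at $j\le D$ and $l\le q$ changes the likelihood ratio by $O(n^{-2})$.

Under the first prior, let $\varrho=0$ and let $\alpha$ be uniform on $I$, with expectation $\mathbb E_0$. For the second prior, consider the linear functional
$$P\longmapsto\mathbb E_0\sum_{j,l}c_{jl}\{(\alpha\mp\varrho)^l-\alpha^l\}e^{j\alpha}.$$
By Lemma S5.1, its norm with respect to $\mathbb E_0|P|$ is at most $\varrho C_2^D$ for a constant $C_2\ge2$. Set $\varrho=C_2^{-D}=n^{-o(1)}$. By the Hahn–Banach theorem, the functional equals $\mathbb E_0(\chi P)$ for some $|\chi|\le1$. Taking $P=1$ shows that $\chi$ is centered.

Let the second prior have density $1+\chi$ relative to the first, with $\chi$ chosen separately for the two types of block. Its expectation $\mathbb E_1$ satisfies
$$\mathbb E_1(\alpha\pm\varrho)^le^{j\alpha}=\mathbb E_0\,\alpha^le^{j\alpha}\qquad(j\le D,\ l\le q).$$
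The truncated likelihoods therefore have identical mixtures. With independent blocks, the full mixtures have total variation distance $O(1/n)$.

Both priors satisfy $\|\mathbf X\beta\|_\infty\le\epsilon$ for large $n$. Their values of $\beta_1$ differ by $\nu\varrho=n^{-2/q-o(1)}$, which eventually exceeds $2n^{-\kappa}$. The two-point bound completes the proof. ∎
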